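# Learning Coarse Correlated Equilibria from Simulators: The No-regret Sample Rate with Cutting-plane Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based multi-agent reinforcement learning spends two resources: samples of the dynamics and messages from opponents. We ask whether the second must grow with the first. Consider a tabular general-sum Markov game with $S$ states, horizon $H$, and $d$ actions summed over $n$ agents. Each agent knows only its own reward, has its own generative model of the dynamics, and can broadcast. Local computation is free.

We give a protocol that learns an $\varepsilon$-coarse correlated equilibrium from $\tilde O(SH^4d/\varepsilon^2)$ dynamics samples, the minimax rate for fixed $n$, while sending $\tilde O(SHd^2)$ bits in $\tilde O(Hd)$ rounds. Communication thus depends only polylogarithmically on $1/\varepsilon$. The earlier method with this sample rate needs order $1/\varepsilon^2$ opponent actions. Lower bounds show that the number of bits is optimal in $S$ and $H$, and that the number of rounds is optimal in $n$ for binary actions and small $\varepsilon$, both up to logarithms. The main tool is a noisy cutting-plane method that samples a deviation more heavily only after detecting that its estimates have been overfitted.

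## 1 Introduction

In multi-agent reinforcement learning (MARL), simulating one transition takes two things: the actions of the other agents, and the response of the environment. Zhang et al. [2021] proposed to count these separately, as *opponent sample complexity* and *dynamics sample complexity*, and to read the former as communication load. Their method, AORPO, simulates opponents with learned models and contacts a real opponent when its model is too inaccurate. Their analysis bounds the error of a rollout. It leaves open how small the two complexities can be when all agents are learning.

Known methods control one complexity at the expense of the other. No-regret learning reaches a coarse correlated equilibrium (CCE) with the minimax number of dynamics samples [Li et al., 2022]. However, it changes every policy after each small batch, so the agents must keep asking one another for actions. A dynamics model fitted on all joint actions needs no opponent, but its sample cost is exponential in the number of agents. Cutting-plane methods change the policies rarely, but they need accurate payoffs at every step.

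We show that the advantages of no-regret learning and of cutting planes can be obtained together in tabular games where each agent has a generative model. Our method, Adaptive Deviation-wise Cutting Planes (ADCP), matches the dynamics sample complexity of Li et al. [2022] up to logarithms, for every accuracy. Also up to logarithms, it communicates no more than a center-of-gravity method would if it were given exact payoffs.

The difficulty is that this sample budget is too small to make any single cut reliable. The errors must cancel when the cuts are mixed, yet the mixing weights are chosen from the same noisy data. ADCP keeps a holdout estimate for every deviation, and doubles that deviation's sample size when the holdout reveals overfitting. We prove that the entire history of mixing weights can cause only a limited amount of overfitting. As a result, all the doublings together cost a polylogarithmic factor.

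## 2 Related Work

Model-based methods for Markov games have sample bounds proportional to the number of joint actions [Zhang et al., 2020; Liu et al., 2021]. V-learning avoids this dependence [Jin et al., 2021; Song et al., 2021]. It needs no messages when the agents share one environment, but every step uses a real action of every opponent, and these count as opponent samples. The closest result to ours is that of Li et al. [2022]. With a generative model, they use $\tilde O(SH^4d/\varepsilon^2)$ samples, which is minimax-optimal up to logarithms for fixed $n$. Their method makes $\tilde\Theta(H^4/\varepsilon^2)$ successive policy updates, each requiring fresh opponent actions at every state. We adopt their backward induction with variance-dependent bonuses.

Qiao and Wang [2024] learn two-agent zero-sum games in few batches, with samples proportional to the product of the action counts. Xiong and Singh [2026] learn Nash equilibria of potential and cooperative games under a gap assumption, with order $\varepsilon^{-3/4}$ rounds and $\varepsilon^{-11/4}$ samples. These works use different solution concepts or sampling models from ours.

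For known payoffs, the duality argument of Hart and Schmeidler [1989] leads to the ellipsoid-against-hope algorithm [Papadimitriou and Roughgarden, 2008] and to protocols with polynomial communication [Hart and Mansour, 2010]. ADCP starts from this approach, with center-of-gravity cuts as in Bertsimas and Vempala [2004]. Simply estimating every entry of every cut to accuracy $\varepsilon/H$ would take order $SH^5d^2/\varepsilon^2$ samples. Marsden et al. [2025] save a factor of the dimension in convex minimization with isotropic noise, by controlling each cut only in the direction of a fixed minimizer. An equilibrium certificate must hold in all directions, so that argument does not apply here.

Our analysis borrows several ideas. They are holdout reuse [Dwork et al., 2015; Blum and Hardt, 2015], concentration from the Prékopa–Leindler inequality [Maurey, 1991; Bobkov and Ledoux, 2000], adding noise along a dyadic tree [Dwork et al., 2010], and PAC-Bayesian change of measure [Catoni, 2007]. The lower bound on bits uses Hadamard reconstruction in the spirit of Dwork and Yekhanin [2008].

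## 3 Problem Definition and Sample Complexity

### 3.1 Problem Definition

There are $n\ge2$ agents, $S$ states and $H$ steps. Agent $i$ has $A_i\ge2$ actions, and $d=\sum_iA_i$. At step $h$, a joint action $a$ in state $s$ gives agent $i$ the reward $R^i_h(s,a)\in[0,1]$. The next state has law $\mathcal T_h(\cdot\mid s,a)$. Agent $i$ knows $R^i$. It knows neither $\mathcal T$ nor the other rewards.

A Markov correlated policy $\pi$ specifies, for each $(h,s)$, a distribution $\sigma$ over signals and a mixed action of each agent for each signal. A fresh signal is drawn at every step, and the agents act independently given it. Let $\eta_i[\pi](s)$ be the expected return from initial state $s$. The policy is an **$\varepsilon$-CCE** if
$$\eta_i[\tilde\pi^i,\pi^{-i}](s)\le\eta_i[\pi](s)+\varepsilon$$
for all $i$, all $s$, and all policies $\tilde\pi^i$ that do not see the signals. At the end of learning, each agent must know the distributions $\sigma$ and its own mixed actions.

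### 3.2 Two Parts of Sample Complexity

An agent takes a *dynamics sample* by choosing any $(h,s,a)$ and privately observing a draw from $\mathcal T_h(\cdot\mid s,a)$. We count these samples over all agents.

We measure *opponent sample complexity* by the total number of bits broadcast. A reply to an action call, as in AORPO, takes $\lceil\log_2A_i\rceil$ bits. Counting bits also covers richer messages, such as model parameters. On point-to-point links, our upper bounds on bits gain a factor $n-1$.

In one *round*, each agent draws a batch of dynamics samples chosen at the start of the round, and then broadcasts. Local computation is exact and is not charged. The notation $\tilde O$ hides powers of $\log(SH^2d/(\varepsilon\delta))$, where $\delta$ is the failure probability.

## 4 Bounds on the Two Sample Complexities

Our main result makes both complexities small at once.

**Theorem 1.** In the model of Section 3, let $\varepsilon\in(0,H]$ and $\delta\in(0,1/2)$. There is a protocol that, with probability at least $1-\delta$, outputs a Markov $\varepsilon$-CCE using
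$$\underbrace{\tilde O\big(SH^4d/\varepsilon^2\big)}_{\text{dynamics samples}},\qquad\underbrace{\tilde O\big(SHd^2\big)}_{\text{bits}},\qquad\underbrace{\tilde O(Hd)}_{\text{rounds}}.$$

*Proof.* See Appendix B. ∎

In a two-agent constant-sum game, the marginals of an $\varepsilon$-CCE form a $2\varepsilon$-Nash equilibrium, so the same bounds hold for that task.

For very large action sets, it is cheaper to send sampled actions. The next bound is a variant of the result of Li et al. [2022].

**Proposition 2.** The same equilibrium and sample guarantees can be achieved with $\tilde O(nSH^4/\varepsilon^2)$ bits and $\tilde O(H^4/\varepsilon^2)$ rounds.

*Proof.* See Appendix B. ∎

Two lower bounds limit further improvement. Both concern worst-case costs of protocols that succeed with probability at least $1/2$ on every game.

**Theorem 3.** Let $S\ge3$, let $H$ be even, and let $\varepsilon\le H/700$. For two agents with $A$ actions each, finding a Markov $\varepsilon$-CCE requires $\Omega(SH\min\{A,H^3/\varepsilon^2\})$ bits, even with known dynamics and shared randomness. If $\varepsilon\le H/(700A)$, it requires $\Omega(SHA\log(H/\varepsilon))$ bits.

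**Proposition 4.** Let $S=H=2$, let all $A_i=2$, and let $\varepsilon\le1/(4n^2)$. Finding an $\varepsilon$-CCE with at most $N$ dynamics samples requires at least $\lfloor n/\lceil\log_2(4N+4)\rceil\rfloor$ rounds, however many bits are sent.

*Proofs.* See Appendix C. ∎

**Remark.** Fix $n$, give every agent $A$ actions, and take the parameter range of Theorem 3. Up to logarithms, the least number of bits compatible with minimax dynamics sample complexity lies between
$$SH\min\{A,H^3/\varepsilon^2\}\quad\text{and}\quad SH\min\{A^2,H^3/\varepsilon^2\}.$$
The lower bound allows unlimited samples. Hence, when $A$ is bounded or $A\ge H^3/\varepsilon^2$, a single protocol is optimal in both complexities up to logarithms. For intermediate $A$, a gap of at most a factor $A$ remains in the number of bits.

## 5 The ADCP Method

### 5.1 Algorithm Details of ADCP

#### Agent Learning

The agents work backward from $h=H$ and treat all states in parallel. Agent $i$ holds a private value estimate $V^i_{h+1}$. At a fixed $(h,s)$, one dynamics sample at a joint action $a$ gives it the payoff $R^i_h(s,a)+V^i_{h+1}(s')$.

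A *deviation*, or *row*, is a pair $j=(i,a^i)$, owned by agent $i$. Let $\Delta$ be the probability simplex over the $d$ rows. A point $y$ in its relative interior defines the product policy
$$\pi^i_y(a^i)=y_{(i,a^i)}\Big/\sum_b y_{(i,b)}.$$
A *draw* of row $(i,a^i)$ at $y$ is $Z=(q'-q)/H$. Here $q'$ and $q$ are independent payoffs of agent $i$ under $(a^i,\pi_y^{-i})$ and $\pi_y$, respectively. When $y$ is public, agent $i$ has an exact model of every opponent and makes these draws alone.

Write $g_j(y)=\mathbb EZ$ and $v_j(y)=\mathbb EZ^2$. The method uses only two properties:
$$|Z|\le1,\qquad\sum_jy_jg_j(y)\le0.\tag{1}$$
In a game the sum is zero, separately for each agent. Given $\alpha,\beta\in(0,1]$, the *stage problem* is to find points $y_1,\dots,y_T$ and a distribution $\sigma$ such that
$$\sum_t\sigma_tg_j(y_t)\le\alpha\Big(\sum_t\sigma_tv_j(y_t)+\beta\Big)\quad\text{for every }j.\tag{2}$$
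The second-moment term is what yields the optimal power of $H$.

#### Adaptive Deviation-wise Sampling

Set
$$L=\Big\lceil C_0\log\frac{2d}{\alpha\beta\delta}\Big\rceil,\quad K=\lceil\log_2(dL)\rceil,\quad\Lambda=dL,\quad T=50K\Lambda,$$
$$\kappa=\frac{\alpha}{K+7},\quad B=\Big\lceil\frac4{\kappa\beta}\Big\rceil,\quad\zeta=e^{-L/10}.$$
We take the absolute constant $C_0$ so large that $L\ge1000$ and each of $d,K+1,T,B+1,1/\delta$ is at most $e^{L/100}$.

**Estimates.** Each query point $y_t$ and row $j$ have estimates at *levels* $k=0,\dots,K$. Put
$$\theta^k_{tj}=2^{k+1}/d+3Ly_{tj}.$$
The estimate $X^k_{tj}$ uses $\lceil8\theta^k_{tj}/(\kappa^2\beta)\rceil$ fresh draws. It is the average of
$$\frac{Z-(k+5)\kappa(Z^2+\beta)}{\kappa\beta},$$
rounded to the nearest integer. Thus $|X^k_{tj}|\le B$. Let $D^k_{tj}=X^{k+1}_{tj}-X^k_{tj}$. We write $X^k_j$ and $D^k_j$ for the vectors indexed by the queries made so far.

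**Potential.** A *configuration* consists of $t$ queries, offsets $o_1,\dots,o_t\in[0,B]$, and a current level $\ell_j$ for each row. For weights $\mu\in[\zeta,1]^t$ and $u\in\Delta$, define
$$Q_j(\mu)=d\log\sum_{k=0}^{\ell_j}\exp\frac{\langle\mu,X^k_j\rangle-2k\Lambda}{d},$$
$$\mathcal L(u,\mu)=\sum_ju_jQ_j(\mu)+\sum_{\tau\le t}\Big(o_\tau\mu_\tau-\frac1L\log\frac{\mu_\tau}\zeta\Big).$$
The score $Q_j$ is a soft maximum of the estimated gains of deviation $j$. Each higher level carries an extra penalty, so it matters only when lower levels badly underestimate the gain.

The function $\mathcal L(u,\cdot)$ is strictly convex. Let $\mu(u)$ be its minimizer and $F(u)$ its minimum value. Then $\mu(\cdot)$ is continuous and $F$ is concave. With $du$ the uniform probability measure on $\Delta$, put
$$M=\int_\Delta e^{F(u)}du,\qquad p(u)=e^{F(u)}/M.$$
The log-concave density $p$ plays the role of the shrinking body in a cutting-plane method, and the *mass* $M$ plays the role of its volume.

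Level $\ell_j+1$ serves as the holdout of row $j$. A row with $\ell_j<K$ is **overfitted** if
$$p\{u:\langle\mu(u),D_j^{\ell_j}\rangle>\Lambda\}>\zeta.$$

> **Algorithm 1: ADCP for one stage**
>
> Start with no queries and all $\ell_j=0$. For $t=1,\dots,T$:
>
> 1. Let $y_t$ be the mean of $p$, and let $M^\circ$ be the current mass.
> 2. The owner of each row $j$ samples and broadcasts $X^k_{tj}$ for $k\le\min\{\ell_j+1,K\}$.
> 3. For $o_t=B,B-1,\dots,0$:
>    - While some row is overfitted, *promote* the first such row $j$ by increasing $\ell_j$ by one. If now $\ell_j<K$, its owner samples and broadcasts $X^{\ell_j+1}_{\tau j}$ for all $\tau\le t$.
>    - If $M\le M^\circ/10$, keep the current $o_t$ and end step 3.
>
> Output $y_1,\dots,y_T$ and $\sigma\propto\mathbb E_{u\sim p}\,\mu(u)$.

Lowering $o_t$ introduces the new cut gradually. Every decision is a function of the broadcasts, so all agents follow the same run.

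### 5.2 Convergence Guarantee

**Theorem 5.** Suppose the draws satisfy (1), and let $\alpha,\beta\in(0,1]$ and $\delta\in(0,1/2)$. Algorithm 1 uses $\tilde O(d)$ rounds and $\tilde O(d^2)$ bits. With probability at least $1-\delta$, its output satisfies (2) and it makes $\tilde O(d/(\alpha^2\beta)+d^2)$ draws. Here $\tilde O$ hides powers of $L$.

No monotonicity or continuity of $g$ is assumed. The proof, in Appendix A, has three parts.

1. The holdouts ensure that the potential nearly equals the one we would obtain by sampling all levels.
2. The mass of that full potential shrinks geometrically, which forces (2).
3. The mass also cannot shrink too quickly, so the weights $\mu(u)$ move slowly. A noisy copy of all weights that ever trigger a promotion therefore carries only $\tilde O(d)$ nats. Overfitting a row at level $k$ takes at least order $2^k$ nats. Hence $\sum_j2^{\ell_j}=\tilde O(d)$.

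## 6 Conclusion

When each agent has a generative model, the minimax dynamics sample complexity of learning a CCE among a fixed number of agents is compatible with communication polylogarithmic in $1/\varepsilon$. This gives a provable form of the goal set by Zhang et al. [2021].

We have not optimized the logarithmic factors, which are large. We also claim no running-time bound, although the local computations involve only convex minimization and integration against explicit log-concave densities. The exact dependence of the bit count on $d$, and learning without a generative model, are not settled here.

## References

- D. Bertsimas and S. Vempala. Solving convex programs by random walks. *JACM*, 2004.
- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
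- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. The reusable holdout. *Science*, 2015.
- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.
- S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.
- S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 1989.
- C. Jin, Q. Liu, Y. Wang, and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
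- G. Li, Y. Chi, Y. Wei, and Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458, 2022.
- Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- B. Maurey. Some deviation inequalities. *GAFA*, 1991.
- C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *JACM*, 2008.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- D. Qiao and Y.-X. Wang. Near-optimal reinforcement learning with self-play under adaptivity constraints. *ICML*, 2024.
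- Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
- N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.
- K. Zhang, S. Kakade, T. Başar, and L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.
- W. Zhang, X. Wang, J. Shen, and M. Zhou. Model-based multi-agent policy optimization with adaptive opponent-wise rollouts. *IJCAI*, 2021. arXiv:2105.03363.

# Appendix

## A Proof of Convergence

This appendix proves Theorem 5. The standard facts it uses are stated in Appendix D.

Realize each $X^k_{tj}$ as a function of $y_t$ and its own independent random seed. All levels then exist for the analysis, whether or not the algorithm samples them. The *past* of iteration $t$ consists of all seeds of earlier queries. It determines $y_t$, and given it the entries $X^k_{tj}$ are independent over $j$ and $k$.

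A star denotes the *full* version of a configuration, in which every $\ell_j$ is replaced by $K$. In particular, $\mathcal L_t^*,F_t^*,\mu_t^*,M_t^*,p_t^*$ refer to the end of iteration $t$.

All scores $Q_j$ and $Q_j^*$ lie in a common interval of length
$$U=2BT+d\log(K+1)\le e^{L/40}.$$
Each term $L^{-1}\log(\mu_\tau/\zeta)$ lies in $[0,0.1]$. Also $2B\zeta\le0.001$. So for $s<t$ and $\mu\in[\zeta,1]^s$, every configuration of iteration $t$, full or not, satisfies
$$\mathcal L\big(u,(\mu,\zeta,\dots,\zeta)\big)\le\mathcal L_s^*(u,\mu)+0.001(t-s).\tag{3}$$

### A.1 Estimates and Holdouts

Put $G_{tj}=g_j(y_t)/(\kappa\beta)$ and $r_{tj}=1+v_j(y_t)/\beta$.

**Lemma A.1.** Given the past of iteration $t$:

- (a) $\mathbb E\,e^{\theta(X^k_{tj}-G_{tj}+4)}\le1$ for $0\le\theta\le\theta^k_{tj}$.
- (b) $\mathbb E\,e^{\theta D^k_{tj}}\le1$ for $0\le\theta\le2^{k+1}/d$.
- (c) $G_{tj}\le X^K_{tj}+(K+7)r_{tj}$ with probability at least $1-e^{-L}$.

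*Proof.* Drop the indices $t,j$. Let $N$ be the number of draws and $Y=Z-(k+5)\kappa Z^2$, so that $|Y|\le2|Z|$. For $|\theta|\le\theta^k$, the number $\lambda=\theta/(\kappa\beta N)$ satisfies $|\lambda|\le\kappa/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le4\lambda^2v.$$
Over $N$ draws this sums to at most $|\theta|v/(2\beta)$. Rounding adds at most $|\theta|/2$. Hence
$$\log\mathbb E\exp\big(\theta(X^k-G+(k+5)r)\big)\le|\theta|r/2.$$
Part (a) follows from $r\ge1$. For (b), apply the display to $X^{k+1}$ with $\theta$ and to $X^k$ with $-\theta$. For (c), take $\theta=-L$ and use Markov's inequality. ∎

A *checkpoint* is the initial configuration or a configuration at which the while loop ends. Define
$$\operatorname{err}(u)=\max_j\,(Q_j^*-Q_j)(\mu(u))\in[0,U].$$
Call a checkpoint *accurate* if $\mathbb E_p\operatorname{err}\le0.01$.

**Lemma A.2.** With probability at least $1-e^{-L/2}$, all checkpoints are accurate.

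*Proof.* We show that every checkpoint satisfies
$$p\{u:\langle\mu(u),D^k_j\rangle>\Lambda\}\le\zeta\quad\text{for all }j\text{ and }\ell_j\le k<K.\tag{4}$$
For $k=\ell_j$, this is the exit condition of the while loop.

Fix $j$ and $\ell<k<K$. Consider a modified run, on the same seeds, that stops testing row $j$ once $\ell_j=\ell$. It never uses the seeds of row $j$ above level $\ell$. Condition on all other seeds. The modified run is then fixed, while its variables $D^k_{\tau j}$ are independent and satisfy Lemma A.1(b).

At any checkpoint of this run, apply (b) with $\theta=\mu_\tau(u)/d$. For each $u$,
$$\Pr\big(\langle\mu(u),D^k_j\rangle>\Lambda\big)\le e^{-\Lambda/d}=e^{-L}.$$
By Fubini's theorem and Markov's inequality, the bound in (4) fails there with probability at most $e^{-L}/\zeta$. There are at most $dK^2T(B+1)\le e^{L/20}$ choices of $(j,\ell,k,t,o_t)$. The true and modified runs agree as long as $\ell_j\le\ell$ in the true run. A union bound proves (4) with the stated probability.

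By (4), outside a set of $p$-measure at most $dK\zeta$, each term of $Q_j^*$ beyond level $\ell_j$ is at most $e^{-L}$ times the preceding term. There $\operatorname{err}(u)\le2de^{-L}$. Thus
$$\mathbb E_p\operatorname{err}\le2de^{-L}+dK\zeta U\le0.01.\qquad∎$$

**Lemma A.3.** At an accurate checkpoint, $M\le M^*\le e^{0.01}M$ and $p^*\ge e^{-0.01}p$.

*Proof.* Clearly $F\le F^*$. Let $w=(1-\lambda)u+\lambda u'$ with $0<\lambda<1$. Since $\mathcal L$ is affine in its first argument,
$$F(w)=(1-\lambda)\mathcal L(u,\mu(w))+\lambda\mathcal L(u',\mu(w))\ge(1-\lambda)F(u)+\lambda F^*(u')-\lambda\operatorname{err}(w).$$
Lemma D.1 gives $M\,\mathbb E_pe^{\lambda\operatorname{err}}\ge M^{1-\lambda}(M^*)^\lambda$. Letting $\lambda\to0$ yields $\log(M^*/M)\le\mathbb E_p\operatorname{err}$. The bound on $p^*$ now follows from $F^*\ge F$. ∎

### A.2 Decrease of the Mass

**Lemma A.4.** Suppose all checkpoints are accurate. Every configuration met in iteration $t$ has $M\ge e^{-4}M^*_{t-1}$. In particular, $M_t^*\ge e^{-4}M^*_{t-1}$.

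*Proof.* Adding query $t$ with $o_t=B$ lowers $F$ by at most $0.1$, because $X^k_{tj}+B\ge0$. Promotions can only raise $F$. Decreasing $o_t$ by one lowers $F$ by at most one, and this is done only when $M>M^\circ/10$. So $M\ge M^\circ/(10e)$ throughout. Finally, $M^\circ\ge e^{-0.01}M^*_{t-1}$. ∎

**Lemma A.5.** Outside an event of probability at most $e^{-L}$, if all checkpoints are accurate then $\log M_T^*\le1+L-T/5$.

*Proof.* Let $I_t$ indicate that all checkpoints through iteration $t$ are accurate. Condition on the past of iteration $t$, with $I_{t-1}=1$. Let
$$E=\{u:\langle G_t,u\rangle\le0\text{ and }u_j\le3Ly_{tj}\text{ for all }j\}.$$
The point $y_t$ is the mean of $p$, and $\langle G_t,y_t\rangle\le0$ by (1). Lemma D.2 gives $p(E)\ge1/e-de^{-L}$. By Lemma A.3, $p^*_{t-1}(E)\ge1/3$.

Let $F^0$ and $M^0$ be the full potential and mass after adding query $t$ with offset zero. By (3), $F^0\le F^*_{t-1}+0.001$ everywhere. For $u\in E$, we use the weights $(\mu^*_{t-1}(u),1)$ instead. This gives
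$$e^{F^0(u)-F^*_{t-1}(u)}\le e^{\langle G_t,u\rangle-4}\prod_jP_j^{du_j},\qquad P_j=\sum_k\omega_{jk}\,e^{(X^k_{tj}-G_{tj}+4)/d}.$$
Here $(\omega_{jk})_k$ is the probability vector proportional to the terms of $Q^*_j(\mu^*_{t-1}(u))$. It is determined by the past.

Each factor has expectation at most one, by Jensen's inequality and Lemma A.1(a):

- If $du_j\le1$, then $\mathbb EP_j^{du_j}\le(\mathbb EP_j)^{du_j}\le1$.
- If $du_j>1$, then $P_j^{du_j}\le\sum_k\omega_{jk}e^{u_j(X^k_{tj}-G_{tj}+4)}$, and $u_j\le\theta^k_{tj}$ on $E$.

The factors are independent, so
$$\mathbb EM^0\le\big(\tfrac13e^{-4}+\tfrac23e^{0.001}\big)M^*_{t-1}\le0.68\,M^*_{t-1}.$$

The iteration ends with $o_t=0$ or with $M\le M^\circ/10$. In the first case $M^*_t=M^0$. In the second, $I_t=1$ implies $M^*_t\le0.11M^*_{t-1}$. Therefore
$$\mathbb E[I_tM_t^*\mid\text{past}]\le0.8\,I_{t-1}M^*_{t-1}.$$
Since $M_0^*\le e$ and $0.8\le e^{-1/5}$, Markov's inequality completes the proof. ∎

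**Lemma A.6.** If the final checkpoint is accurate and $\log M_T^*\le1+L-T/5$, then $\langle\sigma,X^K_j\rangle\le0$ for every $j$.

*Proof.* Work at the final checkpoint. The concave function $F$ varies by at most $U$. So $F\ge\max F-1$ on the copy of $\Delta$ shrunk by the factor $1/U$ toward a maximizer. It follows that
$$\max F\le\log M+1+d\log U.$$

Let $\mathbf e_j$ be a vertex of $\Delta$. A change of variables gives
$$\int_\Delta e^{F((1-\lambda)u+\lambda\mathbf e_j)}du\le(1-\lambda)^{-(d-1)}M,$$
with equality at $\lambda=0$. By Danskin's theorem, the right derivative of the exponent at zero is $\mathcal L(\mathbf e_j,\mu(u))-F(u)$. Since $F$ is Lipschitz, we may differentiate under the integral. Using $M\le M_T^*$, we obtain
$$\mathbb E_p\mathcal L(\mathbf e_j,\mu(u))\le\max F+d-1\le\Lambda-T/5.$$

On the other hand, keeping only the top-level term of $Q_j^*$ gives
$$\mathcal L(\mathbf e_j,\mu(u))\ge\langle\mu(u),X_j^K\rangle-2K\Lambda-\operatorname{err}(u)-T/10.$$
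Hence $\langle\mathbb E_p\mu(u),X^K_j\rangle\le(2K+1)\Lambda+0.01-T/10<0$. ∎

### A.3 The Cost of Promotions

For a configuration with $t$ queries, define $\xi(u)\in\mathbb R^T$ by $\xi_\tau(u)=\log(\mu_\tau(u)/\zeta)$ for $\tau\le t$, and $\xi_\tau(u)=0$ for $\tau>t$.

**Lemma A.7.** Suppose all checkpoints are accurate, and let $s<t$. Take a configuration met in iteration $t$, or the full configuration at its end. Let $E'$ be measurable with $p(E')\ge\zeta$. Then every $u$ outside a set of $p_s^*$-measure at most $\zeta$ has a *partner* $u'\in E'$ with
$$\|\xi_s^*(u)-\xi(u')\|^2<L^3(t-s).$$

*Proof.* Consider any configuration and any feasible $\mu$, and put $x_\tau=\log(\mu_\tau/\mu_\tau(u))$. Optimality of $\mu(u)$, together with convexity of the non-logarithmic terms, gives
$$\mathcal L(u,\mu)-F(u)\ge\frac1L\sum_\tau(e^{x_\tau}-1-x_\tau)\ge\frac{\|x\|^2}{L^2}.\tag{5}$$
The last step uses $e^x-1-x\ge x^2/(2+|x|)$ and $|x_\tau|\le L/10$.

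Let $w=(u+u')/2$ and $\mu=\mu^*_s(w)$. Then $F_s^*(w)$ is the average of $\mathcal L_s^*(u,\mu)$ and $\mathcal L_s^*(u',\mu)$. Apply (5) to the first term. Apply (3) and then (5) to the second. Since $\|a\|^2+\|b\|^2\ge\|a-b\|^2/2$,
$$F_s^*(w)\ge\frac{F_s^*(u)+F(u')}2+\frac{\|\xi_s^*(u)-\xi(u')\|^2}{4L^2}-\frac{t-s}2.$$

Let $E$ be the closed set of points with no partner. Apply Lemma D.1 to $e^{F_s^*}\mathbf 1_E$ and $e^F\mathbf 1_{E'}$. Lemma A.4 gives $M_s^*/M\le e^{4(t-s)}$, so
$$p_s^*(E)\,p(E')\le\frac{M_s^*}M\,e^{(1-L/2)(t-s)}\le e^{(5-L/2)(t-s)}\le\zeta^2.\qquad∎$$

**Lemma A.8.** Outside an event of probability at most $e^{-L}$, if all checkpoints are accurate then the final levels satisfy $\sum_j2^{\ell_j}=O(dL^7)$.

*Proof.* Index the possible promotions by $\nu=(j,k)$, meaning that row $j$ moves from level $k$ to $k+1$.

*Step 1: a tree of witnesses.* Form a tree on $\{0,\dots,T\}$. The parent of $t\ge1$ is $t$ minus the largest power of two dividing $t$. The differences between children and parents sum to at most $T(\log_2T+1)$. Vertex $t$ carries the full configuration at the end of iteration $t$.

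If promotion $\nu$ occurs in iteration $t_\nu$, attach a leaf $\nu$ to vertex $t_\nu-1$. This leaf carries the configuration just before the promotion, and the set
$$E_\nu=\{u:\langle\mu(u),D^k_j\rangle>\Lambda\},\qquad p(E_\nu)>\zeta.$$
Every path from the root has at most $L$ edges.

For $s=T,\dots,0$, let $E_s$ consist of the points that have a partner in the set of every child of $s$. By induction and Lemma A.7,
$$p_s^*(E_s)\ge1-(T+dK)\zeta\ge\zeta.$$
Choose a point of $E_0$, and then choose partners down the tree.

This assigns a vector $\xi$ to every vertex, equal to zero at the root. Let $z^\circ_c$ be the vector at vertex $c$ minus the vector at its parent. Then
$$\sum_c\|z_c^\circ\|^2\le L^3\big(T(\log_2T+1)+dK\big)\le TL^4.\tag{6}$$
At each leaf, the chosen weights $\mu_\nu$ satisfy $\langle\mu_\nu,D^k_j\rangle>\Lambda$.

*Step 2: a bound for all such trees.* A *description* $\chi$ lists a time $t_\nu\in\{0,\dots,T\}$ for every possible $\nu$, with zero meaning absent. It also lists a vector $z_c\in\mathbb R^T$ for each $c\in\{1,\dots,T\}$ and each possible leaf. For $t_\nu\ge1$, let $\Sigma_\nu$ be the sum of these vectors along the path to leaf $\nu$. Define
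$$b_{\nu\tau}=\min\{1,\zeta e^{\Sigma_{\nu\tau}-2}\},\qquad\Psi(\chi)=\sum_{\nu=(j,k)}\frac{2^k}d\sum_{\tau\le t_\nu}b_{\nu\tau}D^k_{\tau j}.$$

Fix $\chi$. Given the past of query $\tau$, the variables $D^k_{\tau j}$ with even $k$ are independent, and so are those with odd $k$. Apply Cauchy–Schwarz to these two groups, and then Lemma A.1(b). Iterating over $\tau$ gives $\mathbb Ee^{\Psi(\chi)}\le1$.

Let $\mathsf P_0$ choose the times uniformly and the vectors from $\mathcal N(0,L^{-2}I)$, all independently. With probability at least $1-e^{-L}$ over the seeds, $\mathbb E_{\mathsf P_0}e^\Psi\le e^L$. On this event, Lemma D.3 shows that every distribution $\mathsf P$ of descriptions, even one depending on the seeds, satisfies
$$\mathbb E_{\mathsf P}\Psi\le\mathrm{KL}(\mathsf P\|\mathsf P_0)+L.\tag{7}$$

*Step 3: comparison.* Let $\mathsf P$ use the true promotion times and independent vectors $z_c\sim\mathcal N(z_c^\circ,L^{-2}I)$, with $z_c^\circ=0$ for absent leaves. By (6),
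$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le dK\log(T+1)+TL^6/2\le TL^6.$$

Under $\mathsf P$, we have $b_{\nu\tau}=\min\{1,\mu_{\nu\tau}e^{W-2}\}$. Here $W$ is a centered Gaussian whose variance is at most $1/L$ and does not depend on $\tau$. The truncation changes the mean by at most
$$\mathbb E[e^{W-2}\mathbf 1_{W>2}]\le\mathbb Ee^{L(W-2)}\le e^{-L}.$$
So $\mathbb E_{\mathsf P}b_{\nu\tau}$ is within $e^{-L}$ of $c_\nu\mu_{\nu\tau}$, where $c_\nu=\mathbb Ee^{W-2}\ge e^{-2}$.

Each actual promotion therefore contributes at least
$$\frac{2^k}d\big(\Lambda e^{-2}-2BTe^{-L}\big)\ge\frac{2^kL}8$$
to $\mathbb E_{\mathsf P}\Psi$. By (7), the sum of $2^k$ over all promotions is at most $8TL^5+8$. That sum equals $\sum_j(2^{\ell_j}-1)$, and $T=O(dL^2)$. ∎

### A.4 Proof of Theorem 5

The events of Lemmas A.2, A.5 and A.8, and of Lemma A.1(c) for all $t,j$, hold together except with probability
$$e^{-L/2}+(Td+2)e^{-L}\le\delta.$$
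On these events, Lemma A.6 gives
$$\sum_t\sigma_tG_{tj}\le(K+7)\sum_t\sigma_tr_{tj}.$$
Multiplying by $\kappa\beta$ yields (2).

Row $j$ is sampled only at levels up to $\ell_j+1$. By Lemma A.8, the number of draws is at most
$$T\left[\frac8{\kappa^2\beta}\Big(\frac8d\sum_j2^{\ell_j}+3L(K+1)\Big)+d(K+1)\right]=\tilde O\Big(\frac d{\alpha^2\beta}+d^2\Big).$$
Each iteration and each promotion takes at most one round, for a total of at most $T+dK$. At most $Td(K+1)$ integers in $[-B,B]$ are broadcast. ∎

## B Upper Bounds for Markov Games

### B.1 From Stages to the Whole Game

Set
$$\rho=\frac\varepsilon{30H^2},\qquad\alpha=\frac{\rho H}4,\qquad\beta=\frac1H,\qquad V^i_{H+1}=0.$$
Thus $\rho H\le1/30$ and $1/(\alpha^2\beta)=O(H^3/\varepsilon^2)$. At every $(h,s)$, solve the stage problem with failure probability $\delta/(2SH)$. The output policy draws $t\sim\sigma$ and plays $\pi_{y_t}$.

Fix an agent and one of its deviations. With $t\sim\sigma$, let the on-policy payoff $q$ have mean $m$ and variance $w$. Let the deviation payoff $q'$ have mean $m'$ and variance $w'$. Put $x=m'-m$. Since $\mathbb E(q'-q)^2\le x^2+2w+2w'$, inequality (2) gives
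$$x\le\frac\alpha H(x^2+2w+2w'+H).$$
If $x>0$, then $x^2\le Hx$. As $\alpha\le1/2$, in all cases
$$m'-m\le\rho(w+w'+H).\tag{8}$$

**Value estimates.** The agent draws $N$ fresh copies of $q$, where $N$ is an even integer of order $\log(nSH/\delta)/(\rho^2H)$, with a sufficiently large constant. Let $\hat m$ be their mean. Let $\hat w$ be the average of $(q-\tilde q)^2/2$ over disjoint pairs. Each pair term lies in $[0,H^2/2]$, has mean $w$, and has variance at most $H^2w/2$. Bernstein's inequality gives
$$|\hat m-m|\le\rho(w+H),\qquad|\hat w-w|\le(w+H)/2$$
for all agents, states and steps, with probability at least $1-\delta/2$. Define
$$V_h^i(s)=\min\{H-h+1,\ \hat m+4\rho(\hat w+H)\}.$$
By (8) and $m'\le H-h+1$, every deviation satisfies
$$m'-\rho w'\le V_h^i(s)\le m+7\rho(w+H).\tag{9}$$

Let $Y_h\in[0,H]$ be the agent's reward before step $h$, plus $V_h^i(s_h)$. Then $Y_{H+1}$ is its return.

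**Under a deviation.** The function $\phi(x)=x-\rho x^2$ is increasing and $1$-Lipschitz on $[0,H]$. Condition on the history and the deviating action. By (9),
$$\mathbb E\phi(Y_{h+1})=\phi(\mathbb EY_{h+1})-\rho w'\le\phi(Y_h).$$
Hence any deviation has expected return at most $V_1^i(s)+\rho H^2$.

**Under the output policy.** The function $\psi(x)=x+14\rho x^2$ is increasing and $2$-Lipschitz on $[0,H]$. Conditioning on the history, (9) gives
$$\mathbb E\psi(Y_{h+1})=\psi(\mathbb EY_{h+1})+14\rho w\ge\psi(Y_h)-14\rho H.$$
Hence the expected return is at least $V_1^i(s)-28\rho H^2$.

The gain from deviating is therefore at most $29\rho H^2\le\varepsilon$.

### B.2 Proof of Proposition 2

Replace Algorithm 1 by the Prod update of Cesa-Bianchi et al. [2007], run for $T'=\lceil4L/(\alpha^2\beta)\rceil$ iterations. Each action starts with weight one, and $\pi_t^i$ is proportional to agent $i$'s weights.

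In iteration $t$, every agent broadcasts one action drawn from $\pi_t^i$. Agent $i$ then samples a payoff $q_t(a)$ for each own action $a$, against the broadcast actions of the others. It sets
$$\bar q_t=\sum_a\pi_t^i(a)q_t(a),\qquad Z_{ta}=(q_t(a)-\bar q_t)/H,$$
and multiplies the weight of $a$ by $1+\alpha Z_{ta}/2$. Its total weight does not change, so $\prod_t(1+\alpha Z_{ta}/2)\le A_i$.

Let $g_t$ and $v_t$ be the first two moments of $Z_{ta}$ given earlier iterations. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the products
$$\prod_t\frac{\exp(\alpha g_t/2-\alpha^2v_t/2)}{1+\alpha Z_{ta}/2}$$
form a supermartingale. Except with probability $de^{-L}$, every row therefore satisfies $\sum_t(g_t-\alpha v_t)\le4L/\alpha$. This is (2) with uniform $\sigma$.

For $t\sim\sigma$, a fresh copy of $\bar q_t$ has mean $m$. By Jensen's inequality, its variance is at most $w$. So (8) follows as before.

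For the value estimates, agent 1 broadcasts $N$ independent signals, and every agent broadcasts an action for each. A stage thus uses $\tilde O(dH^3/\varepsilon^2)$ samples, $\tilde O(nH^3/\varepsilon^2)$ bits and $\tilde O(H^3/\varepsilon^2)$ rounds. There are $SH$ stages, and those with the same $h$ run in parallel. ∎

### B.3 Proof of Theorem 1

Suppose $d\le H^3/\varepsilon^2$, and use Algorithm 1 in Section B.1. By Theorem 5, each stage takes $\tilde O(dH^3/\varepsilon^2)$ samples, $\tilde O(d^2)$ bits and $\tilde O(d)$ rounds. The value estimates need $nN=\tilde O(nH^3/\varepsilon^2)$ more samples. They need no messages, because the output mixture is public. Summing over stages, with states in parallel, gives the three bounds.

If $d>H^3/\varepsilon^2$, use Proposition 2. Its costs are within the stated bounds, since $nH^3/\varepsilon^2\le d^2$ and $H^4/\varepsilon^2\le Hd$. ∎

## C Lower Bounds

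### C.1 Proof of Theorem 3

Let $w$ be the largest power of two not exceeding $\min\{A/2,(H/(700\varepsilon))^2\}$. Put
$$b=\min\{H,\lfloor A/(2w)\rfloor\},\qquad k=bw,\qquad\lambda=1/(8\sqrt w).$$
Then $k=\Omega(\min\{A,H^3/\varepsilon^2\})$. Let $W$ be block diagonal with $b$ symmetric Hadamard blocks of order $w$, so that $W^2=wI$.

**The game.** Each agent's actions are the signed unit vectors of $\mathbb R^k$, with any surplus actions being duplicates. There are $S-2$ *live* states and two absorbing states, labeled $\pm1$.

At a live state and a step $h\le H/2$, actions $(a,a')$ determine $c=a^\top Wa'\in\{0,\pm1\}$. If $c\ne0$, the game moves to state $c$ with probability $b/H$. In all other cases the state is unchanged.

We describe rewards relative to a baseline of $1/2$.

- In state $c=\pm1$, at steps $h>H/2$, the agents receive $c/2$ and $-c/2$.
- In live state $s$, at steps $h\le H/2$, agent 2 receives $\langle z_{hs},a'\rangle$. The vector $z_{hs}\in[-\lambda,\lambda]^k$ is private to agent 2.
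- All other rewards are zero.

A live step $h\le H/2$ thus creates an expected transfer of $(b/4)a^\top Wa'$ to agent 1. If one agent chooses its block uniformly and independently of the other, the chance of absorption is exactly $1/H$. The game is then live at each step $h\le H/2$ with probability at least $1/2$.

**An equilibrium reveals $z$.** Fix a live initial state and omit it from the notation. Let $x_h,y_h\in\mathbb R^k$ be the agents' mean actions there under the $\varepsilon$-CCE. The two returns sum to at most
$$J=\sum_{h\le H/2}|\langle z_h,y_h\rangle|.$$

Each block of the vector $8Wz_h/(bw)$ has $\ell_1$ norm at most $8\sqrt w\lambda/b=1/b$. So agent 1 can realize either sign of this vector as its mean action while choosing its block uniformly. It splits unused probability equally between opposite actions. With the better sign, it earns $2|\langle z_h,y_h\rangle|$ per live step, and at least $J$ in total.

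Put $\hat z_h=(b/4)Wx_h$. Agent 2 can choose a uniform coordinate and the better sign. This earns at least $\sum_h\|z_h-\hat z_h\|_1/(2k)$. Adding the two CCE inequalities gives
$$\sum_h\|z_h-\hat z_h\|_1\le4\varepsilon k.$$

**Counting.** Let $D=(S-2)Hk/2$ be the total dimension of $z$. Agent 1 can compute $\hat z$, and success implies $\|z-\hat z\|_1\le8D\varepsilon/H$.

Draw $z$ uniformly from $[-\lambda,\lambda]^D$. Fix all random coins, including those of the simulators, so that success still has probability at least $1/2$. If at most $C$ bits are sent, $\hat z$ takes at most $2^C$ values. By the volume of an $\ell_1$ ball, each value succeeds on a fraction of the cube of at most
$$\frac{(16D\varepsilon/H)^D}{D!\,(2\lambda)^D}\le\Big(\frac{175\varepsilon\sqrt w}H\Big)^D.$$
Thus $C+1\ge D\log_2\big(H/(175\varepsilon\sqrt w)\big)\ge2D$, which proves the first claim.

If $\varepsilon\le H/(700A)$, then $k\ge A/4$ and the logarithm is at least $2+\frac12\log_2(H/(700\varepsilon))$. This proves the second claim. ∎

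### C.2 Proof of Proposition 4

Let $w=\lceil\log_2(4N+4)\rceil$. Form $m=\lfloor n/w\rfloor$ ordered groups of $w$ agents, and ignore the remaining agents. Give each grouped agent an independent uniform secret bit $z_i$.

Let $\Phi(a)$ count the grouped agents $i$ such that $a^i=z_i$ and all earlier groups also match their secrets. At step 1, the game moves to a good state with probability $\Phi(a)/n$, and to the other state otherwise. The only reward is one unit, paid to every agent at step 2 in the good state.

Switching to $z_i$ never lowers $\Phi$. It raises $\Phi$ whenever the earlier groups match and $a^i\ne z_i$. In an $\varepsilon$-CCE, that event therefore has probability at most $n\varepsilon$. So the equilibrium plays $z$ with probability at least $1-n^2\varepsilon\ge3/4$, and it identifies $z$.

Suppose the protocol has fewer than $m$ rounds. Compare it with a simulation that, in round $r$, counts only the first $r$ groups in $\Phi$. The simulated queries of round $r$ are independent of the secret of group $r$. A simulated answer can differ from the true one only if the query matches that entire group. Hence the runs can be coupled to agree except with probability $N2^{-w}$.

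The simulated output is independent of the last group's secret. The success probability is thus at most $(N+1)2^{-w}\le1/4$. ∎

## D Useful Lemmas

**Lemma D.1 (Prékopa–Leindler; Prékopa, 1973).** Let $0<\lambda<1$. Suppose nonnegative measurable functions on $\Delta$ satisfy
$$f_3((1-\lambda)u+\lambda u')\ge f_1(u)^{1-\lambda}f_2(u')^\lambda\quad\text{for all }u,u'.$$
Then $\int f_3\ge(\int f_1)^{1-\lambda}(\int f_2)^\lambda$.

**Lemma D.2.** Let $u$ have a positive log-concave density on $\Delta$, with mean $y$. For every vector $G$, every $j$ and every $L\ge1$,
$$\Pr(\langle G,u\rangle\le\langle G,y\rangle)\ge1/e,\qquad\Pr(u_j>3Ly_j)\le e^{-L}.$$

*Proof.* The first bound is Grünbaum's inequality for log-concave laws [Lovász and Vempala, 2007]. For the second, $x\mapsto\Pr(u_j>x)$ is log-concave by Lemma D.1. It equals one at zero, and by Markov's inequality it is at most $1/e$ at $3y_j$. It is therefore at most $e^{-L}$ at $3Ly_j$. ∎

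**Lemma D.3 (Donsker–Varadhan; see Catoni, 2007).** For probability measures $\mathsf P,\mathsf P_0$ and a bounded measurable function $\Psi$,
$$\mathbb E_{\mathsf P}\Psi\le\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log\mathbb E_{\mathsf P_0}e^\Psi.$$
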